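\documentclass[a4paper,12pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{ex}[lemma]{Example}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\zeros}{\mathbf{0}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}

\title{Blackwell suprema of positive channels and infima of generic channels on three or more states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  On three or more states, the Blackwell order is known not to be a lattice.  We determine when the lattice operations
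  exist in two broad cases.  First, finitely many positive channels (channels with mutually absolutely continuous rows)
  have a least upper bound only if one of them dominates all the others.  Second, finitely many finite channels of full
  rank in general position have a greatest lower bound if and only if their projections onto the summands of some
  direct sum decomposition form a common lower bound.  The second result holds in every $k$-decision order, including
  the zonotope order.  In these orders we also decide the existence of least upper bounds for all pairs of finite
  positive channels, and for almost all finite families of finite channels.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Blackwell~\cite{Blackwell} proved that one channel is at least as useful as another in every decision problem precisely
when the second is a garbling of the first.  On two states the resulting order is a lattice.  Bertschinger and
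Rauh~\cite[Theorem~19]{BR} showed that on three or more states neither the Blackwell order nor the zonotope order is a
lattice.  Their proof rests on one pair of $3\times3$ matrices whose zonotopes do not intersect in a zonotope.  This
leaves open which families of channels have a least upper bound or a greatest lower bound.  We answer this question for
large classes of families.  We begin with the definitions needed to state the answers.

Throughout, $\Xcal$ is a set of $n\ge3$ states, and we identify $\Rb^{\Xcal}$ with $\Rb^{n}$.  A \emph{channel} is a
Markov kernel from $\Xcal$ to a standard Borel space of outputs.  A \emph{finite} channel is a row stochastic matrix
$\kappa$.  Its columns $\kappa_{y}$ are non-negative vectors with sum $\ones=(1,\dots,1)$.  The finite channels form the
class $K(\Xcal)$.  A channel is \emph{positive} if its $n$ output distributions are mutually absolutely continuous, that
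is, if no observation rules out a state.  Stochastic matrices without zero entries and Gaussian channels with
non-degenerate noise are examples.

Let $s(v)=\sum_{x}v_{x}$, and let $\Delta=\{v\ge0:s(v)=1\}$ be the probability simplex.  The \emph{standard measure}
$\sigma_{\kappa}$ of $\kappa$ is $n$ times the law of the posterior under the uniform prior.  For a finite channel it has
mass $s(\kappa_{y})$ at $\kappa_{y}/s(\kappa_{y})$ for each non-zero column.  Put
\begin{equation*}
  \kappa[f]=\int_{\Delta}f\,d\sigma_{\kappa}.
\end{equation*}
If $\kappa$ is finite and $f$ is positively homogeneous, then $\kappa[f]=\sum_{y}f(\kappa_{y})$.  A decision problem with
prior $p$ and reward $u$ gives one linear form $\ell_{a}(v)=\sum_{x}p(x)u(x,a)v_{x}$ for each action $a$, and the best
expected reward attainable with $\kappa$ is $\kappa[\max_{a}\ell_{a}]$.

\begin{defn}
  For $k\in\{2,3,\dots,\infty\}$ write $\kappa\succeq_{k}\mu$ if $\kappa[f]\ge\mu[f]$ whenever $f$ is a maximum of
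  finitely many, and at most $k$, linear forms.  This is the \emph{$k$-decision order}.  The \emph{Blackwell order} is
  $\succeq_{\infty}$, and the \emph{zonotope order} is $\succeq_{2}$.
\end{defn}

Bounds of finite channels are sought in $K(\Xcal)$.  For least upper bounds, allowing arbitrary channels as competitors
changes nothing (Lemma~\ref{lem:lub-basic}).  ``Almost every'' refers to Lebesgue measure on tuples of stochastic
matrices of fixed sizes.

\begin{thm}
  \label{thm:join}
  Let $n\ge3$.
  \begin{enumerate}
  \item Finitely many positive channels have a least upper bound in the Blackwell order if and only if one of them
    dominates all the others.
  \item Let $\kappa,\mu$ be finite positive channels.  For $k\ge3$, they have a least upper bound for $\succeq_{k}$ if
    and only if they are comparable in $\succeq_{k}$.  They have a least upper bound for $\succeq_{2}$ if and only if
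    they are comparable in $\succeq_{2}$ or $\sigma_{\kappa}-\sigma_{\mu}$ is supported on a line.
  \item Fix $r\ge2$ and numbers of outputs $m_{1},\dots,m_{r}\ge2$.  For almost every family
    $\kappa^{1},\dots,\kappa^{r}$ and every $k$, a least upper bound for $\succeq_{k}$ exists if and only if the family
    has a greatest member for $\succeq_{k}$.
  \end{enumerate}
\end{thm}

Statement~1 needs no assumption of general position: \emph{every} incomparable pair of positive channels is a
counterexample to the lattice property.  It can also be read in terms of couplings.  Each coupling of the channels is an
upper bound, and each upper bound can be garbled into a coupling.  So finitely many positive sources have a least
informative joint distribution only if one source dominates the rest.

Greatest lower bounds behave differently.  For them we use the following notions.

\begin{defn}
  \label{def:split}
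  Let $\kappa^{1},\dots,\kappa^{r}\in K(\Xcal)$.
  \begin{itemize}
  \item A \emph{wall} of a finite channel is a hyperplane of $\Rb^{n}$ spanned by some of its columns.  The family is
    \emph{transversal} if every $\kappa^{i}$ has rank $n$, no two members share a wall, and any three distinct walls of
    members that contain a common subspace of dimension $n-2$ belong to the same member.
  \item A \emph{$k$-splitting} is a decomposition $\Rb^{n}=E_{1}\oplus\dots\oplus E_{r}$, with zero summands allowed and
    with associated projections $\pi_{i}$, such that the block matrix
    \begin{equation}
      \label{eq:split}
      \nu=(\pi_{1}\kappa^{1}\mid\dots\mid\pi_{r}\kappa^{r})
    \end{equation}
    is non-negative and $\kappa^{i}\succeq_{k}\nu$ for all $i$.
  \end{itemize}
\end{defn}
The columns of~\eqref{eq:split} add up to $\sum_{i}\pi_{i}\ones=\ones$, so $\nu$ is a channel as soon as it is
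non-negative.  A splitting with $E_{i}=\Rb^{n}$ says that $\kappa^{i}$ is a least member of the family.

\begin{thm}
  \label{thm:meet}
  Let $n\ge3$ and $2\le k\le\infty$.  A transversal family has a greatest lower bound for $\succeq_{k}$ if and only if it
  has a $k$-splitting.  In this case~\eqref{eq:split} is the greatest lower bound, and $\ker\pi_{i}$ is spanned by
  columns of $\kappa^{i}$ for each $i$.  Almost every family in which each channel has at least $n$ outputs is
  transversal.
\end{thm}

Since $E_{i}=\bigcap_{j\neq i}\ker\pi_{j}$, only finitely many decompositions have to be tested.  Moreover, a greatest
lower bound of a transversal family is already the greatest lower bound of at most $n$ members, those with
$E_{i}\neq0$.  The splittings cannot be dropped from the theorem: there are open sets of incomparable pairs that have a
greatest lower bound (Example~\ref{ex:open}).  For random channels with many outputs, however, such cases become rare
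(Proposition~\ref{prop:rare}).

Section~\ref{sec:zonotopes} collects facts about zonotopes and $k$-decision problems.  Section~\ref{sec:rigid} shows that
in certain decision problems a least upper bound does no better than the best member of the family.
Theorem~\ref{thm:join} is derived from this in Sections~\ref{sec:infty} and~\ref{sec:finite-k}.
Theorem~\ref{thm:meet} is proved in Section~\ref{sec:meet}.

The closest earlier result is that of~\cite{BR}, from which we take the zonotope method.  For the convex order of
probability measures, the lattice property on the line is due to Kertz and R\"osler~\cite{KR}, and its failure in higher
dimension is treated by M\"uller and Scarsini~\cite{MS}.  De Oliveira, Ishii and Lin~\cite{OIL} and Cheng and
B\"orgers~\cite{CB} study least informative couplings, which always exist on two states.  The minimax step in
Lemma~\ref{lem:key} is a form of the duality used in~\cite{OIL}, and the conclusion of that lemma parallels their
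Theorem~1 on two states and two actions.  Rigid piecewise linear functions come from the work of Shephard~\cite{Shephard}
on indecomposable polytopes and of Johansen~\cite{Johansen} on extremal convex functions.  The form of
Theorem~\ref{thm:join} is modelled on Kadison's anti-lattice theorem for self-adjoint operators~\cite{Kadison}.  To our
knowledge, Theorems~\ref{thm:join} and~\ref{thm:meet} are new.  We do not classify least upper bounds of non-positive
channels, or greatest lower bounds of non-transversal families.

\section[Zonotopes and k-decision problems]{Zonotopes and $k$-decision problems}
\label{sec:zonotopes}

Let $O$ be the open positive orthant, and let $\Delta^{\circ}=\Delta\cap O$.  We use the following classical
facts~\cite{Blackwell,Torgersen}.  The relation $\kappa\succeq_{\infty}\mu$ holds if and only if $\mu$ is a garbling of
$\kappa$; for finite channels this means $\mu=\kappa\lambda$ with $\lambda$ stochastic.  Two channels are
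\emph{equivalent}, meaning that each is a garbling of the other, if and only if they have the same standard measure.  The
standard measures are exactly the Borel measures $\sigma$ on $\Delta$ with $\int v\,d\sigma=\ones$.  In particular,
$\kappa[t]=t(\ones)$ for every linear form $t$ and every $\kappa$.  A channel is positive if and only if its standard
measure is concentrated on $\Delta^{\circ}$.

For a linear form $t$ put $h_{\kappa}(t)=\kappa[\,|t|\,]$.  The \emph{zonotope} of a finite channel is the Minkowski sum
$Z_{\kappa}=\sum_{y}[\zeros,\kappa_{y}]\subseteq[0,1]^{n}$.  It contains all columns of $\kappa$, it is symmetric about
$\frac12\ones$, and its support function is $\frac12(h_{\kappa}(t)+t(\ones))$.  If $\kappa$ has rank $n$, the walls of
$\kappa$ are exactly the linear hyperplanes parallel to facets of $Z_{\kappa}$; see~\cite{Ziegler} for the polytope theory
used in this paper.

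\begin{lemma}[{\cite[Lemmas~8 and~10, Proposition~9]{BR}}]
  \label{lem:BR}
  Let $\kappa,\mu\in K(\Xcal)$.
  \begin{enumerate}
  \item $\kappa\succeq_{2}\mu$ if and only if $Z_{\kappa}\supseteq Z_{\mu}$.
  \item If $Z_{\kappa}=Z_{\mu}$, then $\kappa$ and $\mu$ are equivalent.
  \item If $v\in Z_{\kappa}$, then $(v\mid\ones-v)$ is a garbling of $\kappa$.
  \end{enumerate}
\end{lemma}

A \emph{$k$-merging} of a finite channel is obtained by partitioning its outputs into at most $k$ groups and adding the
columns in each group.  A finite channel has only finitely many $k$-mergings, up to relabelling.

\begin{lemma}
  \label{lem:merge}
  Let $\mu$ be finite and $\rho$ arbitrary.  Then $\rho\succeq_{k}\mu$ if and only if every $k$-merging of $\mu$ is a
  garbling of $\rho$.
\end{lemma}
\begin{proof}
  Let $\rho\succeq_{k}\mu$, let $\mu'$ be a $k$-merging, and let $f$ be a maximum of finitely many forms.  Keep one
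  maximizing form for each column of $\mu'$, and let $f'\le f$ be the maximum of the forms kept.  Then
  $\rho[f]\ge\rho[f']\ge\mu[f']\ge\mu'[f']=\mu'[f]$, so $\mu'$ is a garbling of $\rho$.  Conversely, if $f$ is a maximum
  of at most $k$ forms, then grouping the outputs by a maximizing form gives a $k$-merging $\mu'$ with $\mu'[f]=\mu[f]$.
\end{proof}

\begin{lemma}
  \label{lem:lub-basic}
  Let $\nu$ be a least upper bound of $\kappa^{1},\dots,\kappa^{r}$ for $\succeq_{k}$.  Assume either that $k=\infty$ and
  the bound is taken among all channels, or that the $\kappa^{i}$ are finite and the bound is taken in $K(\Xcal)$.
  \begin{enumerate}
  \item $\nu$ is a least upper bound among all channels.
  \item If all $\kappa^{i}$ are positive, then so is $\nu$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  For~1), let the $\kappa^{i}$ be finite, and let $\rho$ be any upper bound.  By Lemma~\ref{lem:merge}, every $k$-merging
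  of every $\kappa^{i}$ is a garbling of $\rho$.  Apply these finitely many garblings to the output of $\rho$ and record
  all results.  This gives a finite garbling $\rho'$ of $\rho$, which is an upper bound by Lemma~\ref{lem:merge}.  Hence
  $\rho\succeq_{k}\rho'\succeq_{k}\nu$.

  For~2), the conditionally independent product $\rho$ of the $\kappa^{i}$ is a positive upper bound.  If $k=\infty$,
  then $\nu$ is a garbling of $\rho$, and garbling preserves positivity.  In the finite case the columns of $\nu$ lie in
  $Z_{\nu}\subseteq Z_{\rho}\subseteq O\cup\{\zeros\}$.
\end{proof}

\section{Rigid decision problems}
\label{sec:rigid}

Let $f=\max(\ell_{1},\dots,\ell_{q})$, where $q\ge2$ and the linear forms $\ell_{j}$ are distinct.  The \emph{cells} of
$f$ are the open convex cones
\begin{equation*}
  D_{j}=\{v\in O:\ell_{j}(v)>\ell_{i}(v)\text{ for all }i\neq j\}.
\end{equation*}
Their union is dense in $O$.

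\begin{defn}
  The function $f$ is \emph{rigid} if its cells are non-empty and the following holds: whenever $g:O\to\Rb$ is positively
  homogeneous and both $g$ and $f-g$ are convex, then $g=cf+b$ with $c\ge0$ and $b$ linear.

  A set $J\subseteq\{1,\dots,q\}$ with $|J|\ge2$ is a \emph{junction} if the forms $\ell_{j}$, $j\in J$, are affinely
  independent and there is a point of $O$ at which exactly these forms are maximal.
\end{defn}

The next lemma is a version of the triangle arguments of~\cite{Shephard,Johansen}.

\begin{lemma}
  \label{lem:rigid}
  Suppose that some collection of junctions covers $\{1,\dots,q\}$, and that any two of its members are connected by a
  chain of members in which neighbours share at least two indices.  Then $f$ is rigid.
\end{lemma}
\begin{proof}
  By affine independence, every non-empty subset of a junction $J$ is the set of maximizing indices at some point of
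  $O$.  Hence all cells are non-empty, and for $i\neq j$ in $J$ the closures of $D_{i}$ and $D_{j}$ share a relatively
  open subset of $O\cap\{\ell_{i}=\ell_{j}\}$.

  Let $g$ be as in the definition.  On $D_{j}$ it is convex, concave and homogeneous, so it equals a linear form
  $b_{j}$.  Since $g$ is continuous, $b_{i}-b_{j}=c_{ij}(\ell_{i}-\ell_{j})$ for $i\neq j$ in $J$.  Adding these
  equations around a triple $i,j,l\in J$ and using affine independence gives $c_{ij}=c_{jl}=c_{li}$.  So the coefficient
  is constant on each junction, and by the chain condition it has the same value $c$ on the whole collection.  Then
  $b=b_{j}-c\ell_{j}$ does not depend on $j$, and $g=cf+b$ on a dense set, hence on $O$.  As $g$ is convex and $f$ is not
  linear on $O$, we have $c\ge0$.
\end{proof}

\begin{lemma}
  \label{lem:key}
  Let $\nu$ be a least upper bound for $\succeq_{k}$, among all channels, of positive channels
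  $\kappa^{1},\dots,\kappa^{r}$.  Let $f$ be a rigid maximum of at most $k$ forms, and assume that each cell of $f$ has
  positive $\sigma_{\nu}$-measure.  Then
  \begin{equation*}
    \nu[f]=\max_{i}\kappa^{i}[f].
  \end{equation*}
\end{lemma}
\begin{proof}
  Only ``$\le$'' needs proof.  Subtracting $\ell_{1}$ from all forms shifts both sides equally, so assume $\ell_{1}=0$.

  \emph{Duality.}  Let $\Ccal_{k}$ be the convex cone of finite sums of maxima of at most $k$ forms.  For a Borel measure
  $\sigma$ of mass $n$ on $\Delta$ and $g=(g_{1},\dots,g_{r})\in\Ccal_{k}^{r}$, put
  \begin{equation*}
    \Lambda(\sigma,g)=\int\Big(f-\sum_{i}g_{i}\Big)d\sigma+\sum_{i}\kappa^{i}[g_{i}].
  \end{equation*}
  If $\sigma$ is the standard measure of an upper bound, then $\sup_{g}\Lambda(\sigma,g)=\int f\,d\sigma$.  Otherwise the
  supremum is infinite; note that $\Ccal_{k}$ contains all linear forms, which enforce $\int v\,d\sigma=\ones$.  Thus
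  $\min_{\sigma}\sup_{g}\Lambda=\nu[f]$.  The measures $\sigma$ form a weakly compact convex set, and $\Lambda$ is affine
  and continuous in each argument.  The minimax theorem~\cite{Sion} gives
  \begin{equation*}
    \nu[f]=\sup_{g}\Big\{\sum_{i}\kappa^{i}[g_{i}]+n\min_{\Delta}\Big(f-\sum_{i}g_{i}\Big)\Big\}.
  \end{equation*}
  The minimum can be made zero by adding a multiple of $s$ to $g_{1}$, which does not change the expression in braces.
  So there are $g_{i,N}\in\Ccal_{k}$ such that
  \begin{equation}
    \label{eq:dual}
    \varphi_{N}:=f-\sum_{i}g_{i,N}\ge0\text{ on }\Delta
    \qquad\text{and}\qquad
    \sum_{i}\kappa^{i}[g_{i,N}]\to\nu[f]\quad(N\to\infty).
  \end{equation}
  Since $\nu[g_{i,N}]\ge\kappa^{i}[g_{i,N}]$, it follows that $\nu[\varphi_{N}]\to0$.

  \emph{Uniform convergence.}  On $D=D_{j}\cap\Delta$ the function $\varphi_{N}$ is concave and non-negative.  Choose a
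  compact set $Q\subset D$ with $\sigma_{\nu}(Q)>0$.  There is $\delta>0$ such that $w+\delta(w-v)\in D$ for all $w\in Q$
  and $v\in D$.  Concavity gives $\varphi_{N}(w)\ge\frac{\delta}{1+\delta}\varphi_{N}(v)$.  Integrating over $w\in Q$
  shows that $\sup_{D}\varphi_{N}\to0$.  The cells are dense, so $\varphi_{N}\to0$ uniformly on $\Delta$.

  \emph{Passing to the limit.}  Fix $v_{0}\in D_{1}$, and choose linear forms $a_{i,N}\le g_{i,N}$ with equality at
  $v_{0}$.  Their sum $a_{N}$ satisfies $a_{N}\le f=0$ on the open set $D_{1}$, and
  $a_{N}(v_{0})=-\varphi_{N}(v_{0})\to0$.  Therefore $a_{N}\to0$.  The convex functions $g_{i,N}-a_{i,N}$ lie between $0$
  and $f-a_{N}$ on $\Delta$, so they are uniformly bounded there.  Along a subsequence they converge pointwise on $O$ to
  convex, positively homogeneous functions $g_{i}$~\cite[Theorem~10.9]{Rockafellar}, and $\sum_{i}g_{i}=f$ on $O$.

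  By rigidity, $g_{i}=c_{i}f+b_{i}$ with $c_{i}\ge0$ and $b_{i}$ linear.  As $f$ is not linear on $O$, we have
  $\sum_{i}c_{i}=1$ and $\sum_{i}b_{i}=0$.  The measures $\sigma_{\kappa^{i}}$ are concentrated on $O$.
  Hence~\eqref{eq:dual} and bounded convergence give
  \begin{equation*}
    \nu[f]=\sum_{i}\kappa^{i}[g_{i}]=\sum_{i}c_{i}\kappa^{i}[f]\le\max_{i}\kappa^{i}[f].\qedhere
  \end{equation*}
\end{proof}

\section[Least upper bounds: the Blackwell order]{Least upper bounds: the case $k=\infty$}
\label{sec:infty}

We look for a single rigid decision problem in which a strict upper bound beats all members of the family.  The starting
point is a collection of binary problems that have a common point of indifference.  For $v\in\Rb^{n}$, let $v^{\perp}$ be
the space of linear forms that vanish at $v$.

\begin{lemma}
  \label{lem:blind}
  Let $\kappa$ be a garbling of $\nu$ that is not equivalent to $\nu$.  Call $o\in\Delta$ \emph{blind} if
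  $h_{\nu}=h_{\kappa}$ on $o^{\perp}$.  Then all blind points lie on one line.
\end{lemma}
\begin{proof}
  Draw the state uniformly, pass it through $\nu$, and then through the garbling.  Let $W$ and $V$ be the posteriors
  given the first and the second output.  Then $\mathbb{E}[W\mid V]=V$.  Let $P_{V}$ be the conditional law of $W$ given
  $V$.  Since $\sigma_{\nu}\neq\sigma_{\kappa}$, with positive probability $P_{V}$ is not a point mass.  We have
  \begin{equation*}
    h_{\nu}(t)-h_{\kappa}(t)=n\,\mathbb{E}\Big[\int|t|\,dP_{V}-\Big|\int t\,dP_{V}\Big|\Big].
  \end{equation*}
  If this vanishes, then almost surely $t$ does not take both a positive and a negative value on the support of $P_{V}$.
  Let $o$ be blind.  Using a countable dense subset of $o^{\perp}$, we see that almost surely no $t\in o^{\perp}$ takes
  both signs on the support of $P_{V}$.

  If $o,w,w'\in\Delta$ are not collinear, they are linearly independent, and some $t\in o^{\perp}$ has
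  $t(w)>0>t(w')$.  So almost surely $o$ lies on the line through any two distinct points of the support of $P_{V}$.
  Given three blind points, choose a value of $V$ for which this holds for all three and $P_{V}$ is not a point mass.
  The three points are then collinear.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:join}, statement~1]
  A greatest member is a least upper bound.  Conversely, let $\nu$ be a least upper bound of positive channels
  $\kappa^{1},\dots,\kappa^{r}$, and suppose that it is equivalent to none of them.  By Lemma~\ref{lem:lub-basic}, $\nu$
  is positive.  We construct a function that contradicts Lemma~\ref{lem:key}.

  Since $n\ge3$, finitely many lines and countably many points do not cover $\Delta^{\circ}$.  So there is
  $o\in\Delta^{\circ}$ that is not an atom of $\sigma_{\nu}$ and is not blind for any pair $(\nu,\kappa^{i})$.  Each
  $v\in\Delta\setminus\{o\}$ is annihilated only by a proper subspace of $o^{\perp}$.  By Fubini's theorem,
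  $\sigma_{\nu}\{t=0\}=0$ for almost every $t\in o^{\perp}$.  By continuity of $h_{\nu}-h_{\kappa^{i}}$ we can therefore
  choose $t_{1},\dots,t_{r}\in o^{\perp}$ with
  \begin{equation*}
    h_{\nu}(t_{i})>h_{\kappa^{i}}(t_{i})\quad\text{and}\quad\sigma_{\nu}\{t_{i}=0\}=0.
  \end{equation*}
  Then $f_{0}=\sum_{j}|t_{j}|$ satisfies $\nu[f_{0}]>\kappa^{i}[f_{0}]$ for every $i$.

  \emph{Removing unused actions.}  For $\varepsilon\in\{\pm1\}^{r}$ let $a_{\varepsilon}=\sum_{j}\varepsilon_{j}t_{j}$
  and $U_{\varepsilon}=\{v\in\Delta^{\circ}:\varepsilon_{j}t_{j}(v)>0\text{ for all }j\}$.  Let $A$ be the set of those
  $a_{\varepsilon}$ with $\sigma_{\nu}(U_{\varepsilon})>0$, and let $f_{1}=\max_{a\in A}a$.  On $U_{\varepsilon}$ the form
  $a_{\varepsilon}$ is strictly larger than all other signed sums.  So every element of $A$ is a vertex of $\conv A$.
  Moreover $f_{1}\le f_{0}$, with equality $\sigma_{\nu}$-almost everywhere.  Hence
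  \begin{equation}
    \label{eq:strict}
    \nu[f_{1}]>\kappa^{i}[f_{1}]\quad\text{for all }i.
  \end{equation}
  In particular $f_{1}$ is not linear, and $d=\dim\conv A\ge1$.

  \emph{Making the problem rigid.}  Choose generic heights $\eta_{a}\in\Rb$, $a\in A$.  The upper faces of
  $\conv\{(a,\eta_{a}):a\in A\}$ project to a triangulation of $\conv A$.  It uses all elements of $A$, since they are
  vertices.  For each of its $d$-simplices, with vertex set $J$, there is $w_{J}\in\Rb^{n}$ such that
  $a(w_{J})+\eta_{a}$ is maximal exactly for $a\in J$.  All $a\in A$ vanish at $o$, so after subtracting a multiple of
  $o$ we may assume $s(w_{J})=0$.  For $\delta>0$ put
  \begin{equation*}
    \ell_{a}=a+\delta\eta_{a}s,\qquad f=\max_{a\in A}\ell_{a}.
  \end{equation*}
  Then $\ell_{a}(o+\delta w_{J})=\delta(a(w_{J})+\eta_{a})$.  For small $\delta$ the forms $\ell_{a}$ are distinct, those
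  with $a\in J$ are affinely independent, and $o+\delta w_{J}\in O$.  So each $J$ is a junction.  If $d=1$, then $|A|=2$
  and there is just one simplex.  If $d\ge2$, any two $d$-simplices are connected by a chain in which neighbours share
  $d$ vertices.  In both cases $f$ is rigid by Lemma~\ref{lem:rigid}.

  For each $a_{\varepsilon}\in A$ fix a compact subset of $U_{\varepsilon}$ of positive $\sigma_{\nu}$-measure.  For small
  $\delta$ it lies in the corresponding cell of $f$.  Finally, $f\to f_{1}$ uniformly on $\Delta$ as $\delta\to0$,
  so~\eqref{eq:strict} holds for $f$ when $\delta$ is small.  This contradicts Lemma~\ref{lem:key}.  Hence $\nu$ is
  equivalent to some $\kappa^{i}$, and this member dominates the others.
\end{proof}

\begin{rem}
  Positivity cannot be omitted.  For $n=3$, the channel that tells whether the state is the first one and the channel
  that tells whether it is the second one are incomparable.  Their only coupling reveals the state, and it is their least
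  upper bound.

  Nor does statement~1 hold for finite $k$.  Let $\nu$ be a finite positive channel with more than $k$ pairwise
  non-proportional columns.  By Lemma~\ref{lem:merge}, $\nu$ is a least upper bound of its $k$-mergings for
  $\succeq_{k}$.  By Lemma~\ref{lem:BR}, none of them dominates $\nu$.  This is why statements~2 and~3 concern pairs and
  generic families.
\end{rem}

\section[Least upper bounds: k-decision orders]{Least upper bounds: the case $k<\infty$}
\label{sec:finite-k}

All channels are finite from now on.  The arguments of this section also apply to $k=\infty$.

\begin{lemma}
  \label{lem:hull}
  If $\nu$ is a least upper bound for $\succeq_{k}$ of positive channels $\kappa^{1},\dots,\kappa^{r}$, then
  $h_{\nu}=\max_{i}h_{\kappa^{i}}$.  Equivalently, $Z_{\nu}=\conv\bigcup_{i}Z_{\kappa^{i}}$.
\end{lemma}
\begin{proof}
  The channel $\nu$ is positive by Lemma~\ref{lem:lub-basic}.  If $t$ takes both signs on the columns of $\nu$, then $t$
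  vanishes somewhere in $O$.  So $|t|=\max(t,-t)$ is rigid by Lemma~\ref{lem:rigid}, and Lemma~\ref{lem:key} applies.
  Otherwise $h_{\nu}(t)=|t(\ones)|\le h_{\kappa^{i}}(t)\le h_{\nu}(t)$.
\end{proof}

We thus need to know when the convex hull of two zonotopes is a zonotope.  The last step of the next proof is Kelly's
minimal distance argument for the Sylvester--Gallai theorem; see~\cite{AZ}.

\begin{lemma}
  \label{lem:line}
  Let $A,B\subset\Delta$ be finite sets with at least two points each, and let
  \begin{equation*}
    F(t)=\sum_{v\in A}c_{v}|t(v)|,\qquad G(t)=\sum_{w\in B}d_{w}|t(w)|
  \end{equation*}
  with non-zero real coefficients.  If $F(t)G(t)=0$ for all linear forms $t$, then $A\cup B$ lies on a line.
\end{lemma}
\begin{proof}
  Let $w\in B$.  Near a generic point of $w^{\perp}$, the function $G$ is a linear function plus $d_{w}|t(w)|$.  Hence
  $w^{\perp}$ lies in the closure of $\{G\neq0\}$, and $F$ vanishes on $w^{\perp}$.  Likewise $G$ vanishes on $v^{\perp}$
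  for $v\in A$.

  Call a line \emph{mixed} if it passes through points $v\in A$ and $w\in B$ with $v\neq w$.  Mixed lines exist.  We
  claim that every mixed line $L$ contains at least three points of $A$ and at least three points of $B$.  Choose a form
  $t_{0}$ that vanishes on $L$ and at no point of $(A\cup B)\setminus L$.  Then $F(t_{0})=G(t_{0})=0$, and for small $t$
  \begin{equation*}
    F(t_{0}+t)=\alpha(t)+F_{L}(t),\qquad G(t_{0}+t)=\beta(t)+G_{L}(t).
  \end{equation*}
  Here $\alpha,\beta$ are linear, and $F_{L},G_{L}$ are the partial sums over $A\cap L$ and $B\cap L$.  For each
  $w'\in B\cap L$, the function $\alpha+F_{L}$ vanishes on $w'^{\perp}$.  So do its odd part $\alpha$ and its even part
  $F_{L}$.  As $|t(v)|$ does not vanish on $w^{\perp}$, the set $A\cap L$ has at least two points.  By symmetry so has
  $B\cap L$.  Thus $\alpha$ vanishes on two different hyperplanes, which gives $\alpha=0$; likewise $\beta=0$.  By
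  homogeneity $F_{L}G_{L}=0$ everywhere.  Since $G_{L}$ is not identically zero, $F_{L}$ vanishes on a non-empty open
  set.  This yields a relation $\sum_{v'\in A\cap L}\pm c_{v'}v'=0$.  Two distinct points of $\Delta$ are linearly
  independent, so $|A\cap L|\ge3$.  The same holds for $B$, which proves the claim.

  Suppose that $A\cup B$ is not collinear.  Choose a mixed line $L$ and a point $p\in(A\cup B)\setminus L$ such that
  their Euclidean distance is minimal; say $p\in A$.  Let $q$ be the foot of the perpendicular from $p$ to $L$.  By the
  claim there are distinct $w_{1},w_{2}\in B\cap L$ with $w_{1}\in[q,w_{2}]$.  The line through $p$ and $w_{2}$ is mixed.
  Its distance from $w_{1}$ is positive and smaller than the distance from $p$ to $L$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:join}, statement~2]
  Let $\nu$ be a least upper bound for $\succeq_{k}$ of a pair $\kappa,\mu$ that is incomparable in $\succeq_{k}$.  Then
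  $\nu$ is equivalent to neither member.  So the signed measures $\sigma_{\nu}-\sigma_{\mu}$ and
  $\sigma_{\nu}-\sigma_{\kappa}$ are non-zero.  They have total mass zero, so their supports $A$ and $B$ have at least two
  points each.  The functions $F=h_{\nu}-h_{\mu}$ and $G=h_{\nu}-h_{\kappa}$ are non-negative, and $FG=0$ by
  Lemma~\ref{lem:hull}.  By Lemma~\ref{lem:line}, $A\cup B$ lies on a line $L$.  Hence $\sigma_{\kappa}-\sigma_{\mu}$ is
  supported on $L$.  This proves necessity for $k=2$.

  For $k\ge3$ we derive a contradiction.  Let $z$ be an affine coordinate on $L$, and put
  \begin{equation*}
    \hat F(\xi)=\int_{L}|z-\xi|\,d(\sigma_{\nu}-\sigma_{\mu}),\qquad
    \hat G(\xi)=\int_{L}|z-\xi|\,d(\sigma_{\nu}-\sigma_{\kappa}).
  \end{equation*}
  These are the values of $F$ and $G$ at any form that agrees with $z-\xi$ on $L$.  So $\hat F,\hat G\ge0$ and
  $\hat F\hat G=0$.  Both functions are piecewise linear, with kinks exactly at $A$ and $B$ respectively.  They vanish
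  for large $|\xi|$, because the signed measures have zero mass and zero first moment.  Choose $\xi_{1},\xi_{2}$ with
  $\hat F(\xi_{1})>0$ and $\hat G(\xi_{2})>0$; by symmetry we may assume $\xi_{1}<\xi_{2}$.  The component of
  $\{\hat F>0\}$ containing $\xi_{1}$ and the component of $\{\hat G>0\}$ containing $\xi_{2}$ are disjoint bounded open
  intervals.  At their endpoints the kinks are convex, so these endpoints are atoms of $\sigma_{\nu}$.  Thus
  $\sigma_{\nu}$ has an atom in each of the parts $z<\xi_{1}$, $\xi_{1}<z<\xi_{2}$ and $z>\xi_{2}$ of $L$.

  Choose $o\in\Delta^{\circ}\setminus L$, and forms $t_{1},t_{2}\in o^{\perp}$ with $t_{1}=\xi_{1}-z$ and
  $t_{2}=z-\xi_{2}$ on $L$.  The forms $0,t_{1},t_{2}$ are affinely independent and agree at $o$.  So
  $f=\max(0,t_{1},t_{2})$ is rigid.  Each of its cells contains an atom of $\sigma_{\nu}$, as $\nu$ is positive.  On $L$
  we have $f=\frac12(|z-\xi_{1}|+|z-\xi_{2}|)+\text{const}$, and therefore
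  \begin{equation*}
    \nu[f]-\mu[f]\ge\tfrac12\hat F(\xi_{1})>0,\qquad\nu[f]-\kappa[f]\ge\tfrac12\hat G(\xi_{2})>0.
  \end{equation*}
  This contradicts Lemma~\ref{lem:key}.

  It remains to prove sufficiency for $k=2$ when $\sigma_{\kappa}-\sigma_{\mu}$ is supported on a line $L$.  In this case
  $Z_{\kappa}=S+P$ and $Z_{\mu}=S+Q$, where $S$ is generated by the columns outside the plane $\spn L$, and $P,Q$ are
  generated by the columns inside it.  The zonotopes $P$ and $Q$ have the same centre.  So $\conv(P\cup Q)$ is a centrally
  symmetric polytope of dimension at most two, hence a zonotope.  Therefore
  $Z=\conv(Z_{\kappa}\cup Z_{\mu})=S+\conv(P\cup Q)$ is a zonotope.  Write $Z=a+\sum_{j}[\zeros,v_{j}]$ with
  $s(v_{j})\ge0$.  Since $Z\subseteq[0,1]^{n}$ contains $\zeros$ and $\ones$, minimizing and maximizing $s$ gives
  $a=\zeros$ and $\sum_{j}v_{j}=\ones$.  The vectors $v_{j}\in Z$ are non-negative.  They are thus the columns of a
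  channel, which is a least upper bound by Lemma~\ref{lem:BR}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:join}, statement~3]
  Let $\Ycal_{i}$ be the output set of $\kappa^{i}$, and put $\kappa^{i}(S)=\sum_{y\in S}\kappa^{i}_{y}$.  Almost every
  family has the following properties: all members are positive; the columns together span a space of dimension at least
  three; and a relation with coefficients $\pm1$ among at most four vectors $\kappa^{i}(S)$ holds only if it holds for
  all families of the given sizes.  Let such a family have a least upper bound $\nu$.  By Lemma~\ref{lem:hull},
  $\dim Z_{\nu}\ge3$, and every vertex of $Z_{\nu}$ other than $\zeros$ and $\ones$ equals $\kappa^{i}(S)$ for a unique
  pair $(i,S)$ with $\emptyset\neq S\neq\Ycal_{i}$.  Call $i$ the colour of the vertex.

  Suppose that an edge joins $v=\kappa^{i}(S)$ to $w=\kappa^{j}(T)$ with $i\neq j$.  Let $v',w'$ be vertices with
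  $v'-w'=v-w$.  This relation holds identically, so one of $v',w'$ has colour $i$ and the other has colour $j$.  For
  non-empty proper subsets $S,S'$ of $\Ycal_{i}$, the vector $\kappa^{i}(S)-\kappa^{i}(S')$ is independent of $\kappa^{i}$
  only if $S'=S$, and $\kappa^{i}(S)+\kappa^{i}(S')$ is independent of $\kappa^{i}$ only if $S'=\Ycal_{i}\setminus S$.
  Hence $(v',w')$ is $(v,w)$ or $(\ones-w,\ones-v)$.  So at most two edges of $Z_{\nu}$ are translates of $[v,w]$.  But
  $[v,w]$ lies in at least two $2$-faces.  These faces are centrally symmetric, and their edges opposite to $[v,w]$ are
  two further, distinct translates.  This is a contradiction.

  Thus adjacent coloured vertices have the same colour.  By Balinski's theorem, the graph of a polytope of dimension at
  least three stays connected when two vertices are deleted~\cite{Ziegler}.  Deleting $\zeros$ and $\ones$, we find that
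  all other vertices have one colour $i$.  Then $Z_{\nu}=Z_{\kappa^{i}}$, and $\kappa^{i}$ is equivalent to $\nu$ by
  Lemma~\ref{lem:BR}.  So $\kappa^{i}$ is a greatest member.  The converse is trivial.
\end{proof}

\section{Greatest lower bounds}
\label{sec:meet}

One direction of Theorem~\ref{thm:meet} holds without transversality.

\begin{lemma}
  \label{lem:suff}
  For every $k$-splitting of $\kappa^{1},\dots,\kappa^{r}$, the channel $\nu$ in~\eqref{eq:split} is a greatest lower
  bound for $\succeq_{k}$.
\end{lemma}
\begin{proof}
  By definition $\nu$ is a lower bound.  Let $\rho'$ be a $k$-merging of any lower bound $\rho$.  By
  Lemma~\ref{lem:merge} there are stochastic matrices $\lambda_{i}$ with $\rho'=\kappa^{i}\lambda_{i}$.  Then
  \begin{equation*}
    \rho'=\sum_{i}\pi_{i}\rho'=\sum_{i}\pi_{i}\kappa^{i}\lambda_{i}
    =\nu\begin{pmatrix}\lambda_{1}\\ \vdots\\ \lambda_{r}\end{pmatrix},
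  \end{equation*}
  and the last matrix is stochastic.  So $\nu\succeq_{k}\rho$ by Lemma~\ref{lem:merge}.
\end{proof}

For the other direction we use a consequence of the connectivity of hyperplanes in a matroid, which goes back to
Tutte~\cite{Tutte}.  We include the short proof.

\begin{lemma}
  \label{lem:colour}
  Let $\nu$ have rank $n$.  Suppose that its walls are coloured with colours $1,\dots,r$ in such a way that any three
  distinct walls containing a common subspace of dimension $n-2$ have the same colour.  Then, for each non-zero column
  $v$, all walls that do not contain $v$ have one colour $c(v)$.  If $E_{i}$ is the span of the columns with $c(v)=i$,
  then $\Rb^{n}=E_{1}\oplus\dots\oplus E_{r}$.
\end{lemma}
\begin{proof}
  The walls not containing $v$ are the spans of those sets of $n-1$ columns that form a basis modulo $v$.  Any two such
  bases are connected by a sequence of exchanges of single elements.  In one exchange, $\spn(I\cup\{a\})$ is replaced by
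  $\spn(I\cup\{b\})$, where $|I|=n-2$.  If these two walls differ, then $\spn(I\cup\{v\})$ is a third wall containing
  $\spn I$.  So the colour never changes.

  Now choose a basis $B$ of $\Rb^{n}$ among the columns.  For $b\in B$, the wall $\spn(B\setminus\{b\})$ has colour
  $c(b)$, so it contains every non-zero column $v$ with $c(v)\neq c(b)$.  Hence $v$ lies in the span of
  $\{b\in B:c(b)=c(v)\}$.  This shows that the sum of the $E_{i}$ is direct and equals $\Rb^{n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meet}]
  Write $Z_{i}=Z_{\kappa^{i}}$.  In view of Lemma~\ref{lem:suff}, assume that a transversal family has a greatest lower
  bound $\mu$.  As in~\cite{BR},
  \begin{equation}
    \label{eq:cap}
    Z_{\mu}=Z_{1}\cap\dots\cap Z_{r}.
  \end{equation}
  Indeed, $Z_{\mu}\subseteq Z_{i}$ for all $i$, and for $v$ in the intersection the channel $(v\mid\ones-v)$ is a lower
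  bound by Lemma~\ref{lem:BR}.  Each $Z_{i}$ has $\frac12\ones$ in its interior, so $\mu$ has rank $n$.

  By~\eqref{eq:cap}, every facet inequality of $Z_{\mu}$ is a facet inequality of some $Z_{i}$.  The corresponding wall of
  $\mu$ is then a wall of $\kappa^{i}$, and by transversality the wall determines $i$.  Give it colour $i$.
  Transversality also provides the hypothesis of Lemma~\ref{lem:colour}.  We obtain
  $\Rb^{n}=E_{1}\oplus\dots\oplus E_{r}$ and $Z_{\mu}=P_{1}+\dots+P_{r}$, where $P_{i}\subset E_{i}$ is the zonotope
  generated by the columns of colour $i$.

  We claim that $\pi_{i}Z_{i}=P_{i}$.  The inclusion ``$\supseteq$'' follows from $Z_{i}\supseteq Z_{\mu}$.  For the other
  inclusion we may assume $E_{i}\neq0$.  Let $t\le\gamma$ be a facet inequality of $P_{i}$ in $E_{i}$.  Then
  $t\circ\pi_{i}\le\gamma$ is a facet inequality of $Z_{\mu}$.  Its wall does not contain $E_{i}$, so it misses a column
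  of colour $i$ and therefore has colour $i$.  Hence $t\circ\pi_{i}\le\gamma$ holds on $Z_{i}$.  As $P_{i}$ is defined in
  $E_{i}$ by its facet inequalities, the claim follows.

  Consequently the columns of the matrix $\nu$ in~\eqref{eq:split} generate the zonotope
  $\sum_{i}\pi_{i}Z_{i}=Z_{\mu}$.  They lie in $Z_{\mu}$, so they are non-negative.  By Lemma~\ref{lem:BR}, $\nu$ is
  equivalent to $\mu$, and we have found a $k$-splitting.

  Next, consider any $k$-splitting.  The columns of $\pi_{i}\kappa^{i}$ are non-negative.  So a non-negative combination
  of columns of $\kappa^{i}$ lies in $\ker\pi_{i}$ only if every column with a positive coefficient lies in
  $\ker\pi_{i}$.  The columns of the matrices $\pi_{j}\kappa^{j}$, $j\neq i$, span $\ker\pi_{i}$, because each
  $\kappa^{j}$ has rank $n$.  They lie in $Z_{\nu}\subseteq Z_{i}$, so they are such combinations.  Hence $\ker\pi_{i}$ is
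  spanned by columns of $\kappa^{i}$.

  Finally, let the $\kappa^{i}$ be independent and uniformly distributed, each with at least $n$ outputs.  Almost surely,
  any $n$ columns of one member are linearly independent.  Any $n-1$ columns of $\kappa^{i}$ have a joint density.  So
  their span almost surely does not contain a given non-zero subspace that depends only on the other members.  Apply this
  to the walls of the other members, and to the intersections of two distinct such walls, which have dimension
  $n-2\ge1$.  Among three walls that do not all belong to one member, there is one that belongs to a different member
  than both of the others.  Hence the family is almost surely transversal.
\end{proof}

In contrast with Theorem~\ref{thm:join}, non-trivial greatest lower bounds occur on sets of positive measure.

\begin{ex}
  \label{ex:open}
  Let $m_{1},m_{2}\ge n\ge3$.  We exhibit a non-empty open set of pairs $(\kappa,\mu)$, with $m_{1}$ and $m_{2}$ outputs,
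  that are incomparable and have a greatest lower bound in every order $\succeq_{k}$.

  Let $u=\sum_{z\ge n}\mu_{z}$, and assume that $\mu'=(\mu_{1}\mid\dots\mid\mu_{n-1}\mid u)$ is invertible.  Let $t$ be
  the form with $t(\mu_{z})=0$ for $z<n$ and $t(u)=1$.  Write $p=\kappa_{1}$ and $\pi v=v-t(v)p/t(p)$.  Impose the
  following open conditions:
  \begin{itemize}
  \item $t(\mu_{z})>0$ for $z\ge n$, and $t(\kappa_{y})<0$ for $y\ge2$;
  \item $p$ is a combination of the columns of $\mu'$ with strictly positive coefficients;
  \item for $y\ge2$, $\pi\kappa_{y}$ is a combination of $\mu_{1},\dots,\mu_{n-1}$ with strictly positive coefficients.
  \end{itemize}
  They can be satisfied.  Take any invertible channel $\mu'$ without zero entries, and split its last column $u$ into
  equal parts to obtain $\mu$.  With $e=\ones-u$ and small $\varepsilon>0$, put
  \begin{equation*}
    p=\tfrac12e+(1+\varepsilon)u,\qquad\kappa_{y}=\frac{\frac12e-\varepsilon u}{m_{1}-1}\quad(y\ge2).
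  \end{equation*}
  Then $\pi\kappa_{y}$ is a positive multiple of $e=\mu_{1}+\dots+\mu_{n-1}$.

  Under these conditions $(\pi\kappa\mid\mu-\pi\mu)$ is non-negative, and it is equivalent to
  \begin{equation*}
    \nu=(\pi\kappa_{2}\mid\dots\mid\pi\kappa_{m_{1}}\mid p/t(p)).
  \end{equation*}
  The channel $\nu$ is a garbling of $\kappa$: keep the outputs $y\ge2$, and send output $1$ to $y$ with probability
  $-t(\kappa_{y})/t(p)$ and to the last column with probability $1/t(p)$.  These probabilities add up to one because
  $t(\ones)=1$.  It is a garbling of $\mu'$, and hence of $\mu$, because $(\mu')^{-1}\nu$ is non-negative with row sums
  one.  By Lemma~\ref{lem:suff}, $\nu$ is a greatest lower bound for all $k$.

  The pair is incomparable even in $\succeq_{2}$.  First, $\kappa_{2}\notin Z_{\mu}$, since $t(\kappa_{2})<0$.  Second,
  the points of $Z_{\nu}\cap\ker t$ are non-negative combinations of the $\pi\kappa_{y}$, and $\mu_{1}$ is not such a
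  combination because $n-1\ge2$.  As $Z_{\nu}=Z_{\kappa}\cap Z_{\mu}$, we get $\mu_{1}\notin Z_{\kappa}$.
\end{ex}

\begin{prop}
  \label{prop:rare}
  Fix $n\ge3$ and $r$.  Let $\kappa^{1},\dots,\kappa^{r}$ be independent uniformly distributed stochastic matrices with
  $m_{1},\dots,m_{r}$ columns.  The probability that, for some $k$, the family has a greatest lower bound but no least
  member for $\succeq_{k}$ tends to zero as $\min_{i}m_{i}\to\infty$.
\end{prop}
\begin{proof}
  Let $\cone(\kappa)$ denote the cone generated by the columns of $\kappa$, and let $C=\bigcap_{j}\cone(\kappa^{j})$.
  Assume that the event occurs.  By Theorem~\ref{thm:meet}, almost surely there is a splitting in which some $E_{i}$ is
  neither $0$ nor $\Rb^{n}$.  Let $\nu$ be as in~\eqref{eq:split}.  By~\eqref{eq:cap}, $C\subseteq\cone(\nu)$.  The
  non-zero form $t(v)=s(v-\pi_{i}v)$ is non-negative on the columns of $\nu$, so it is positive on the interior of $C$.

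  Let $u$ be the sum of the columns of $\kappa^{i}$ outside $\ker\pi_{i}$.  Since
  $\pi_{i}\ones\in Z_{\nu}\subseteq Z_{\kappa^{i}}$, we can write $\pi_{i}\ones=\sum_{y}a_{y}\kappa^{i}_{y}$ with
  $a_{y}\in[0,1]$.  Applying $s\circ\pi_{i}$ shows that $a_{y}=1$ whenever $\pi_{i}\kappa^{i}_{y}\neq0$.  So
  $\pi_{i}\ones=u+c$ with $c\ge0$ and $c\in\ker\pi_{i}$.  This gives $t(u)=-s(c)\le0$.  Thus $u$ is not in the interior of
  $C$.  Almost surely, $u$ is obtained from $\ones$ by subtracting at most $n-1$ columns of $\kappa^{i}$.

  Now generate each row by normalizing independent exponential variables of mean one.  The row sums, divided by the
  number of columns, tend to one in probability.  Hence, for every fixed $\delta>0$, with probability tending to one each
  $\kappa^{j}$ has a normalized column within distance $\delta$ of each vertex of $\Delta$.  For small $\delta$ this
  forces $[\frac12,1]^{n}$ to lie in the interior of $C$.  Also, an entry of $\kappa^{j}$ exceeds $\frac1{2n}$ with
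  probability $(1-\frac1{2n})^{m_{j}-1}$.  So with probability tending to one no entry does, and then
  $u\in[\frac12,1]^{n}$.  This is incompatible with the previous paragraph.
\end{proof}

\end{document}
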